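# Uniform approximation of ambiguity functions and Wigner distributions by deep ReLU networks via time–frequency decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract:** Deep ReLU networks approximate a bandlimited function uniformly, with size polynomial in the dimension and the logarithm of the bandwidth, when its Fourier transform has small $L^1$ norm. Ambiguity functions and Wigner distributions can miss this condition by an exponential factor. We prove that, at every fixed accuracy, they nevertheless have networks of polynomial size. Take two unit-energy signals on $\mathbb R^d$, one of which has root mean square duration and bandwidth at most $M\ge1$. Their ambiguity function and normalized Wigner distribution can be approximated within $\epsilon$ on $[-M,M]^{2d}$ using $\exp(\epsilon^{-C})(d\log_2(2dM))^6$ nodes with unrestricted real weights. An analogous bound holds for every Lipschitz function in the unit ball of a twisted Fourier–Stieltjes algebra. The proof rests on a noncommutative decomposition lemma.

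**Keywords:** bandlimited functions; ambiguity function; Wigner distribution; deep ReLU networks; curse of dimensionality

**Mathematics Subject Classification:** 41A30, 41A63, 43A35

## 1. Introduction

Since Barron [3], integrability of the Fourier transform has been a principal explanation of how neural networks avoid the curse of dimensionality; see [13] for recent rates. Depth also makes high frequencies inexpensive. Suppose that $f$ has spectrum in $[-M,M]^d$ and $C_f=\int|\hat f|<\infty$. Mean square estimates for such functions were obtained in [6, 14]. Chen and Liu [5] proved that $dC_f^2\epsilon^{-2}$ nodes, up to logarithmic factors, give uniform error $\epsilon$ on a bounded set. These results first replace $f$ by a short sum of plane waves.

That step fails for two basic objects of signal processing, the ambiguity function and the normalized Wigner distribution [8]:

$$\mathrm{Amb}_{g,h}(x,\omega)=\int\overline{g(t+x/2)}\,h(t-x/2)e^{2\pi i\omega\cdot t}dt,$$

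$$\mathrm{Wig}_{g,h}(x,\omega)=2^{-d}\int\overline{g(x+t/2)}\,h(x-t/2)e^{2\pi i\omega\cdot t}dt.$$

Both are bounded by $\|g\|_2\|h\|_2$. The sections $\mathrm{Amb}_{g,h}(0,\cdot)$ of unit-energy signals already give all functions with $C_f\le1$, and the full functions can require exponentially many frequencies. We show that, at fixed accuracy, deep networks retain both of their advantages on this larger class.

Let $\Theta$ be a real skew-symmetric biadditive form on an abelian group $\Gamma$. A *$\Theta$-system* is a family of unitary operators on a Hilbert space satisfying

$$W(x)W(y)=e^{\pi i\Theta(x,y)}W(x+y),\qquad x,y\in\Gamma.$$

Let $\mathcal A_\Theta(\Gamma)$ consist of all functions $\langle g,W(x)h\rangle$, where $W$ is any $\Theta$-system and $\|g\|,\|h\|\le1$. Inner products are linear in the second variable. Functions with $C_f\le1$ belong to $\mathcal A_0(\mathbb R^d)$. Ambiguity functions arise from the system $W(x,\omega)h(t)=e^{2\pi i\omega\cdot(t-x/2)}h(t-x)$, whose form is $\omega\cdot x'-\omega'\cdot x$.

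As in [5], a *node* of a deep ReLU network is the positive part of an affine function of the inputs and earlier nodes. Outputs are affine functions of the inputs and nodes. Weights are arbitrary real numbers, and complex numbers are represented by pairs. Throughout, $C$ denotes universal constants and $C_\epsilon$ denotes quantities bounded by $\exp(\epsilon^{-C})$.

Our decomposition lemma says that a function in $\mathcal A_\Theta$, wherever it is not small, equals a sign times a quotient of two ordinary Fourier transforms, in coordinates that are cheap to compute.

**Lemma 1.1.** *Let $N\ge2$, $Q=\{-N,\dots,N\}^d$, $n=d\log_2(2dN)$, $0<\epsilon<1/2$ and $f\in\mathcal A_\Theta(\mathbb Z^d)$. There exist $l\le C_\epsilon n$ and, for $1\le s\le l$,*

$$\Lambda_s:Q\to\mathbb Z^{p_s},\qquad \chi_s:Q\to\{-1,1\},\qquad F_s,w_s\in\mathcal A_0(\mathbb Z^{p_s}),\quad w_s\ge0,$$

*such that, for every $a\in Q$,*

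$$f(a)\,w_s(\Lambda_s(a))=\chi_s(a)\,F_s(\Lambda_s(a))\quad\text{for all }s,\tag{1.1}$$

$$\max_s w_s(\Lambda_s(a))\ge(\epsilon/4)^3\quad\text{if }|f(a)|\ge\epsilon.\tag{1.2}$$

*Each pair $(\Lambda_s,\chi_s)$ is computed exactly on $Q$ by a network with at most $C_\epsilon n^4$ nodes, and $\|\Lambda_s(a)\|_1\le2^{C_\epsilon n}$.*

The untwisted functions are handled by a lattice version of the known frequency decomposition.

**Lemma 1.2.** *(cf. [5]) Let $F\in\mathcal A_0(\mathbb Z^p)$, $n,\beta\ge1$ and $0<\delta<1$. On any set of at most $e^n$ points satisfying $\|k\|_1\le2^\beta$, the function $F$ is approximated within $\delta$ by a network with $O(n\delta^{-2}(\beta+\delta^{-1}))$ nodes.*

Together these lemmas give the main theorem. Its bound does not depend on $\Theta$.

**Theorem 1.3.** *Let $f\in\mathcal A_\Theta(\mathbb R^d)$, $M,T\ge1$ and $0<\epsilon<1/2$. Suppose that $|f(x)-f(y)|\le M\|x-y\|_1$ on $[-T,T]^d$. There is a deep ReLU network $\tilde X_\epsilon$ with at most*

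$$\exp(\epsilon^{-C})\big(d\log_2(2dMT)\big)^6$$

*nodes such that $\sup_{x\in[-T,T]^d}|f(x)-\tilde X_\epsilon(x)|<\epsilon$.*

**Corollary 1.4.** *Let $g,h$ be unit vectors in $L^2(\mathbb R^d)$, let $M\ge1$ and $0<\epsilon<1/2$, and suppose that*

$$\|t_jh\|_2\le M,\qquad\|\xi_j\hat h\|_2\le M,\qquad 1\le j\le d.\tag{1.3}$$

*Then $\mathrm{Amb}_{g,h}$ and $\mathrm{Wig}_{g,h}$ are approximated within $\epsilon$, uniformly on $[-M,M]^{2d}$, by networks with at most $\exp(\epsilon^{-C})(d\log_2(2dM))^6$ nodes.*

No regularity of $g$ is required. The next proposition shows that neither a frequency decomposition nor a bound polynomial in $C_f$ can give this corollary.

**Proposition 1.5.** *For every $d$ there is a unit vector $h$, satisfying (1.3) with $M=O(d)$, with the following property. Let $|f-\mathrm{Amb}_{h,h}|\le1/4$ on $[0,1]^{2d}$. If $f$ is a sum of $l$ products $u(x)v(\omega)$, in particular of $l$ complex exponentials, then $l\ge\frac34 2^d$. If $f$ is an absolutely convergent Fourier integral, then $C_f\ge2^{d/2-1}$.*

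Time–frequency methods enter network approximation in [1, 2, 7], where the target is expanded in a suitable dictionary. Here the target is the time–frequency representation itself, and no sparsity of the signals is assumed.

The closest work we know of is in quantum information. King, Gosset, Kothari and Babbush [10] compress the Pauli expectations of a $d$-qubit state so that each can be retrieved at cost $d^{O(\epsilon^{-2})}$. They use graph colouring, which relies on any two Pauli operators commuting or anticommuting; see [15] for limits on such colourings. We allow arbitrary commutation angles, and our exponent does not depend on $\epsilon$. Unlike [10], we give no learning algorithm.

The cancellation of twists in a product is classical in radar theory [16]. Its use with a reference state to recover signs or phases appears in [10, 11]. Our task is to construct references that a small network can evaluate. Lemmas 2.2 and 2.3 make a fixed proportion of the relevant operators almost commute, by attaching harmonic oscillators. This adapts three familiar devices: energy increments, the double commutator sum rule and two-mode squeezing. Lemma 2.4 then produces an exact lattice structure, whose sign is the usual one for lattice states [9].

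## 2. Proof of Lemma 1.1

Put $K=4/\epsilon>8$. We write $\alpha\lesssim\beta$, or $\alpha=O_K(\beta)$, when $|\alpha|\le K^C\beta$. Note that $\exp(K^C)\le C_\epsilon$. On $\mathbb Z^d$ we identify $\Theta$ with its matrix. Only its entries modulo $2$ matter, so we assume that $|\Theta_{ij}|\le1$.

On a finite set of inputs, two nodes compute a threshold exactly, and two nodes multiply a number by a bit. Successive thresholds give the binary digits of $\lfloor y\rfloor$, for $|y|\le2^\beta$, with $O(\beta)$ nodes. Boolean gates cost $O(1)$ nodes. Hence bounded complex numbers, with denominator of modulus at least $\delta$, can be divided within error $\delta$ by $O(\log^2(2/\delta))$ nodes.

*Proof of Lemma 1.2.* By the spectral theorem, $F(k)=\int_{[0,1)^p}e^{2\pi iw\cdot k}d\mu(w)$ with $\|\mu\|\le1$. Sample frequencies from the normalized measure $|\mu|$. Hoeffding's inequality and a union bound give a sum of $O(n\delta^{-2})$ exponentials with error at most $\delta/2$ and coefficients of total modulus at most one. For each term, compute the fractional part of $w\cdot k$ with $O(\beta)$ nodes. Then interpolate the exponential on $[0,1]$ with $O(\delta^{-1})$ nodes. □

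We collect some standard facts.

**Lemma 2.1.**

*(a) If $f\in\mathcal A_\Theta(\Gamma)$ and $g\in\mathcal A_{\Theta'}(\Gamma)$, then $\bar f\in\mathcal A_{-\Theta}(\Gamma)$ and $fg\in\mathcal A_{\Theta+\Theta'}(\Gamma)$.*

*(b) If $\Gamma$ is a subgroup of $\mathbb Z^p$, extension by zero maps $\mathcal A_0(\Gamma)$ into $\mathcal A_0(\mathbb Z^p)$.*

*(c) The $\Theta$-states, that is, the functions $\langle\psi,W(\cdot)\psi\rangle$ with $W$ a $\Theta$-system and $\|\psi\|=1$, form a compact set under pointwise convergence.*

*(d) There are a system $D$ on $\mathbb C$ with form $\pi^{-1}\Im(\zeta\overline{\zeta'})$ and orthonormal vectors $e_0,e_1$ such that*

$$\big(\langle e_i,D(\zeta)e_j\rangle\big)_{i,j=0,1}=e^{-|\zeta|^2/2}\begin{pmatrix}1&-\bar\zeta\\ \zeta&1-|\zeta|^2\end{pmatrix}.$$

*(e) If $\Delta$ is a real skew-symmetric matrix and $|\Delta|=(\Delta^T\Delta)^{1/2}$, then $\exp(-\frac\pi2c^T|\Delta|c)$ belongs to $\mathcal A_{-\Delta}(\mathbb R^m)$. If $Z$ is an integer skew-symmetric matrix, then $\chi_Z(j)=(-1)^{\sum_{i<l}Z_{il}j_ij_l}$ belongs to $\mathcal A_{-Z}(\mathbb Z^m)$.*

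*Proof.* For (a), take conjugates and tensor products of systems. For (b), take the induced representation. By the GNS construction, the states are exactly the functions $\phi$ with $\phi(0)=1$ for which the kernel $e^{-\pi i\Theta(x,y)}\phi(y-x)$ is positive semidefinite. This gives (c).

In (d), $D$ is the Weyl system on Fock space and $e_0,e_1$ are its first two basis vectors [8, Chapter 1]. For (e), reduce $\Delta$ orthogonally to $2\times2$ blocks. On a block with off-diagonal entries $\pm\lambda$, apply (d) with $\zeta=\sqrt{\pi\lambda}(c_1\pm ic_2)$. Finally, $\chi_Z(j)\chi_Z(j')=(-1)^{j^TZj'}\chi_Z(j+j')$. □

The central step concerns a vector that maximizes a high moment.

**Lemma 2.2.** *There is a universal constant $C_0\ge1$ for which the following holds. Let $q\ge K^{C_0}$, and let $\mathbb E$ denote an average, with positive weights, over a finite index set. Let $A_a$ be scalar multiples of unitaries with $\|A_a\|\le K$ and $A_aA_b=e^{i\theta_{ab}}A_bA_a$. Suppose that $\psi$ is a unit vector and*

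$$\langle\psi,A_a\psi\rangle=1\ \text{ for all }a,\qquad \mathbb E_a|\langle v,A_av\rangle|^q\le1\ \text{ for all unit }v.\tag{2.1}$$

*Write $A_a=X_a+iY_a$ with $X_a,Y_a$ self-adjoint, and set*

$$y_a=Y_a\psi,\qquad L=1-\mathbb E_aX_a,\qquad I=\max_{\|v\|=1}\mathbb E_a|\langle y_a,v\rangle|^2.$$

*Then $\mathbb E_{a,b}|1-e^{i\theta_{ab}}|^2\lesssim I$. If $I>0$, every maximizing $v$ satisfies $\langle v,Lv\rangle\le\frac98I$.*

*Proof.* The implicit constants below do not depend on $q$. Put

$$\eta=\frac2{q-1},\qquad x_a=(X_a-1)\psi,\qquad R=\max_{\|v\|=1}\mathbb E_a|\langle x_a,v\rangle|^2,\qquad J=\max(I,R).$$

The vectors $x_a,y_a$ are orthogonal to $\psi$ and have norm at most $K$. By duality,

$$\|\mathbb E_a\xi_ax_a\|^2\le R\,\mathbb E_a|\xi_a|^2,\qquad\|\mathbb E_a\xi_ay_a\|^2\le I\,\mathbb E_a|\xi_a|^2.\tag{2.2}$$

*Step 1: consequences of maximality.* For $t\ge0$ we have $t^q\ge1+q(t-1)+\frac{q(q-1)}2(t-1)_+^2$. For unit $v$ we also have $\mathbb E_a|\langle v,A_av\rangle|\ge1-\langle v,Lv\rangle$. Thus (2.1) and homogeneity give, for all $v$,

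$$\mathbb E_a\big(|\langle v,A_av\rangle|-\|v\|^2\big)_+^2\le\eta\|v\|^2\langle v,Lv\rangle.\tag{2.3}$$

In particular $L\ge0$. Since $\langle\psi,L\psi\rangle=0$, it follows that $L\psi=0$.

Apply (2.3) to $\psi+tv$ and let $t\downarrow0$. This yields $4\mathbb E_a(\Re\langle x_a,v\rangle)_+^2\le\eta\langle v,Lv\rangle$. Summing over $\pm v$ and $\pm iv$, we obtain

$$\mathbb E_a|\langle x_a,v\rangle|^2\le\eta\langle v,Lv\rangle.\tag{2.4}$$

*Step 2: kernel estimates.* Define the kernels

$$G_{ab}=\langle x_a,x_b\rangle,\quad V_{ab}=\langle y_a,y_b\rangle,\quad L^x_{ab}=\langle x_a,Lx_b\rangle,\quad L^y_{ab}=\langle y_a,Ly_b\rangle,$$

$$\delta_{ab}=|1-e^{i\theta_{ab}}|,\qquad s_{ab}=\sin\theta_{ab},\qquad\kappa_{ab}=1-\cos\theta_{ab}=\delta_{ab}^2/2.$$

The first four kernels and their complex conjugates are positive semidefinite, and $|s_{ab}|,\kappa_{ab}\le\delta_{ab}$. Let $\|k\|$ be the operator norm of a kernel on $L^2(\mathbb E)$, and let $[k]^2=\max_b\mathbb E_a|k_{ab}|^2$. For kernels with symmetric moduli, the Schur test bounds the entrywise product by

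$$\|k\circ k'\|\le[k][k'].\tag{2.5}$$

Write $A^+=A$ and $A^-=A^*$. Then $A_a^\rho A_b^\sigma=e^{i\rho\sigma\theta_{ab}}A_b^\sigma A_a^\rho$ for all signs $\rho,\sigma$. Taking expectations of $X_aX_b\mp Y_aY_b$ in $\psi$ gives

$$1+G_{ab}\mp V_{ab}=e^{\pm i\theta_{ab}}\big(1+\overline{G_{ab}}\mp\overline{V_{ab}}\big).$$

We use the first of these equations, its difference with the conjugate of the second, and the difference of the two. They give, respectively,

$$\delta_{ab}\le2|G_{ab}|+2|V_{ab}|,\qquad\delta_{ab}|\Re V_{ab}|\le2|G_{ab}|,\tag{2.6}$$

$$is=\bar V-V-\kappa\circ\bar V-is\circ\bar G.\tag{2.7}$$

By definition, $[G]^2\lesssim R$ and $[V]^2\lesssim I$. Hence $[\delta]^2\lesssim J$. Moving $A_b^\sigma$ through $L$ gives

$$LA_b^\sigma\psi=A_b^\sigma\,\mathbb E_a\big(\kappa_{ab}(\psi+x_a)+\sigma s_{ab}y_a\big).$$

By (2.2), it follows that

$$\|Lx_b\|+\|Ly_b\|\lesssim J,\qquad[L^x]^2\lesssim RJ^2,\qquad[L^y]^2\lesssim IJ^2.\tag{2.8}$$

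*Step 3: a sum rule.* Write $\langle B\rangle=\langle\psi,B\psi\rangle$. Fix $b,c$ and signs $\sigma,\tau$, and put

$$H=\langle A_b^\sigma A_a^\rho A_c^\tau\rangle,\qquad\alpha=e^{i\rho\sigma\theta_{ab}},\qquad\beta=e^{-i\rho\tau\theta_{ac}}.$$

The commutation relations show that

$$\alpha H=\langle A_a^\rho A_b^\sigma A_c^\tau\rangle,\quad\beta H=\langle A_b^\sigma A_c^\tau A_a^\rho\rangle,\quad\alpha\beta H=e^{i\sigma\tau\theta_{bc}}\langle A_c^\tau A_a^\rho A_b^\sigma\rangle.$$

Average over $a$ and a uniform sign $\rho$. Since $\mathbb E_{a,\rho}A_a^\rho=1-L$ and $L\psi=0$,

$$\langle A_b^\sigma LA_c^\tau\rangle+e^{i\sigma\tau\theta_{bc}}\langle A_c^\tau LA_b^\sigma\rangle=-\mathbb E_{a,\rho}(1-\alpha)(1-\beta)H.$$

Sum over $\sigma,\tau$, first with weights $1/4$ and then with weights $-\sigma\tau/4$. The results are

$$L^x+\overline{L^x}=\kappa\circ\overline{L^x}+is\circ\overline{L^y}+N^x,\qquad L^y+\overline{L^y}=\kappa\circ\overline{L^y}+is\circ\overline{L^x}+N^y,\tag{2.9}$$

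where

$$N^x_{bc}=-\mathbb E_{a,\rho}\langle\mathbf x_{ab}^\rho,A_a^\rho\mathbf x_{ac}^{-\rho}\rangle,\qquad\mathbf x_{ab}^\rho=\kappa_{ab}(\psi+x_b)+\rho s_{ab}y_b,$$

$$N^y_{bc}=-\mathbb E_{a,\rho}\langle\mathbf y_{ab}^\rho,A_a^\rho\mathbf y_{ac}^{-\rho}\rangle,\qquad\mathbf y_{ab}^\rho=\kappa_{ab}y_b-\rho s_{ab}(\psi+x_b).$$

*Step 4: $R$ is much smaller than $I$.* For unit $\xi\in L^2(\mathbb E)$, (2.2) and (2.5) give

$$\mathbb E_a\|\mathbb E_b\xi_b\mathbf x^\rho_{ab}\|^2\lesssim\|\kappa\|^2+J[\delta]^2\lesssim J^2.$$

Thus $\|N^x\|\lesssim J^2$. By (2.5), (2.8), (2.9) and positivity, $\|L^x\|\lesssim J^2$.

Suppose that $R>0$ and that the unit vector $v$ attains $R$. Then $\mathbb E_a\langle x_a,v\rangle x_a=Rv$. Testing $L^x$ on the unit function $\xi_a=R^{-1/2}\langle x_a,v\rangle$ gives $R\langle v,Lv\rangle\le\|L^x\|$. Together with (2.4), this yields $R^2\lesssim\eta J^2$. For large $C_0$ we conclude that

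$$J=I,\qquad R\lesssim\eta^{1/2}I.\tag{2.10}$$

These relations also hold if $R=0$. Since $[\delta]^2\lesssim J$, the first assertion is proved.

*Step 5: large angles are negligible.* Fix $b$, and put $v^\pm=\psi\pm y_b$, $\lambda=1+\|y_b\|^2$ and $z_a^\pm=\langle v^\pm,A_av^\pm\rangle$. We have

$$(X_a-1)y_b=Y_bx_a+(X_aY_b-Y_bX_a)\psi,$$

and the commutator has norm at most $K^2\delta_{ab}$. Therefore

$$|\Re z_a^\pm-\lambda|\le2|\langle x_a,y_b\rangle|+|\langle x_a,Y_by_b\rangle|+K^3\delta_{ab}.$$

Moreover, $\Im z_a^+-\Im z_a^-=4\Re V_{ab}$, and every complex $z$ satisfies

$$(\Im z)^2\le2|z|\big((|z|-\lambda)_++|\Re z-\lambda|\big).$$

These relations bound $(\Re V_{ab})^2$. Multiply that bound by $|\Re V_{ab}|\le K^2$ and use (2.6) to get

$$|\Re V_{ab}|^3\lesssim\sum_\pm(|z_a^\pm|-\lambda)_++|\langle x_a,y_b\rangle|+|\langle x_a,Y_by_b\rangle|+|G_{ab}|.$$

Now square and average over $a$. By (2.3), (2.8) and (2.10),

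$$\mathbb E_a|\Re V_{ab}|^6\lesssim\eta I+R\lesssim\eta^{1/2}I\quad\text{for every }b.\tag{2.11}$$

Let $\gamma=\eta^{1/28}$. For $\omega\in\{\pm1,\pm i\}$, let $\beta$ be the weight of the set $S_\omega=\{a:\Re(\omega V_{ab})\ge\gamma/2\}$. The Cauchy–Schwarz and Hölder inequalities, with (2.11), give

$$\frac{\gamma^2\beta^2}{4K^2}\le\|\mathbb E_a1_{S_\omega}(a)y_a\|^2=\mathbb E_{a,c}1_{S_\omega}(a)1_{S_\omega}(c)\Re V_{ac}\lesssim\beta^{11/6}(\eta^{1/2}I)^{1/6}.$$

Hence $\beta\lesssim\gamma^2I$. Outside these four sets, $|V_{ab}|\le\gamma$. Thus $\mathbb E_a|V_{ab}|^4\lesssim\gamma^2I$. Since also $\mathbb E_a|G_{ab}|^4\lesssim R\lesssim\gamma^2I$, (2.6) implies

$$[\kappa]^2\lesssim\gamma^2I.\tag{2.12}$$

*Step 6: the leading constant.* Both $V$ and $\bar V$ lie between $0$ and $I$ as operators, so $\|\bar V-V\|\le I$. By (2.5), (2.7), (2.10) and (2.12),

$$\|s\|\le I+O_K(\gamma I).$$

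For unit $\xi$, write $\mathbb E_b\xi_b\mathbf y_{ab}^\rho=-\rho(s\xi)_a\psi+r_a^\rho$. By (2.2),

$$\mathbb E_a\|r_a^\rho\|^2\lesssim I[\kappa]^2+R[\delta]^2\lesssim\gamma^2I^2.$$

Since $\langle A_a^\rho\rangle=1$, we obtain $\langle\xi,N^y\xi\rangle=\|s\xi\|^2+O_K(\gamma I^2)$. The two entrywise products in the second equation of (2.9) have norm $O_K(\gamma I^2)$. Positivity therefore gives $\|L^y\|\le I^2+O_K(\gamma I^2)$.

As in Step 4, a unit vector attaining $I>0$ satisfies $I\langle v,Lv\rangle\le\|L^y\|$. Taking $C_0$ large proves the second assertion. □

An *extension of order $r$* consists of maps $k_1,\dots,k_r:Q\to\mathbb Z+i\mathbb Z$ and numbers $\lambda_1,\dots,\lambda_r\in(0,1]$. We write $k(a)=(a,k_1(a),\dots,k_r(a))$. For general elements $k=(a,k_1,\dots,k_r)$ and $k'$ of $\mathbb Z^{d+2r}$, put

$$u(k)=(\lambda_jk_j)_{j\le r},\qquad\Omega(k,k')=\Theta(a,a')+\frac1\pi\Im\sum_{j\le r}u_j(k)\overline{u_j(k')}.$$

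From now on, $q=K^{C_0}$ and $f$ is the function in Lemma 1.1.

**Lemma 2.3.** *Let $\mu$ be the uniform distribution on a nonempty set $S\subset Q$ on which $|f|\ge\epsilon$. There are an extension of order $r\le C_\epsilon n$ and a probability measure $\nu\le K^q\mu$ such that*

$$|u(k(a))|^2\le4\ln K\quad\text{on the support of }\nu,\tag{2.13}$$

$$\mathbb E_{a,b\sim\nu}\operatorname{dist}\big(\Omega(k(a),k(b)),\mathbb Z\big)^2\le\frac{K^{-12}}{n+r}.\tag{2.14}$$

*The map $k$ is computed on $Q$ with $C_\epsilon n^4$ nodes, and $|k_j|\le C_\epsilon n$.*

*Proof.* Given an extension of order $r$, define

$$P_r=\max_\phi\mathbb E_{a\sim\mu}\big(\varphi(a)^q-K^{-q}\big)_+,\qquad\varphi(a)=|\phi(k(a))|e^{-|u(k(a))|^2/4},$$

where $\phi$ ranges over the $\Omega$-states. The maximum exists by Lemma 2.1(c), and $P_r\le1$.

Start with $r=0$. Polarization expresses $f$ as a combination of four states, with coefficients of total modulus at most $2$. One of these states has modulus at least $2/K$ on a quarter of $S$. Hence $P_0\ge K^{-q}$. Each step below increases $P_r$.

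Let $\phi(k)=\langle\psi,U(k)\psi\rangle$ attain $P_r$. Define a probability measure by

$$\nu(a)=\mu(a)\varphi(a)^q1_{\{\varphi(a)>1/K\}}/P',$$

where the normalizing constant satisfies $P'\ge P_r\ge K^{-q}$. Then $\nu\le K^q\mu$, and (2.13) holds. If a competitor multiplies $\varphi(a)$ by $\varrho_a$ on the support of $\nu$, its value is at least

$$P_r+P'(\mathbb E_\nu\varrho_a^q-1).\tag{2.15}$$

Consequently the operators $A_a=U(k(a))/\phi(k(a))$ satisfy (2.1) for the average $\mathbb E_\nu$. Lemma 2.2 applies with $\theta_{ab}=2\pi\Omega(k(a),k(b))$.

If (2.14) holds, we stop. Otherwise Lemma 2.2 gives $I\ge K^{-C}/(n+r)$ and a unit vector $v$ such that

$$\alpha_a:=\langle y_a,v\rangle,\qquad\mathbb E_\nu|\alpha_a|^2=I,\qquad\langle v,Lv\rangle\le\tfrac98I.$$

We first compute $\alpha_a$ approximately. Observe that

$$2i\alpha_a=\langle\psi,A_av\rangle-\overline{\langle v,A_a\psi\rangle},\qquad\langle\psi,A_av\rangle=\frac{\langle\psi,U(k(a))v\rangle\,\overline{\phi(k(a))}}{|\phi(k(a))|^2},$$

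and likewise for $\langle v,A_a\psi\rangle$. By Lemma 2.1(a), the numerators and the denominator are functions in $\mathcal A_0(\mathbb Z^{d+2r})$ evaluated at $k(a)$. The denominator is at least $K^{-2}$ on the support of $\nu$.

Apply Lemma 1.2 with accuracy $K^{-C}(n+r)^{-1/2}$, for a sufficiently large $C$, and divide. Truncate the real and imaginary parts of the resulting approximation of $\alpha_a$ to $[-K,K]$, and round to the lattice $\frac{\sqrt I}{200}(\mathbb Z+i\mathbb Z)$. This produces $\tilde\alpha_a$ with

$$|\tilde\alpha_a|\le2K\ \text{ on }Q,\qquad|\tilde\alpha_a-\alpha_a|\le\sqrt I/100\ \text{ on the support of }\nu.$$

For a parameter $0<t\le1/K$, enlarge the extension by setting

$$\lambda_{r+1}=t\sqrt I/200,\qquad\lambda_{r+1}k_{r+1}(a)=\zeta_a:=-it\tilde\alpha_a.$$

As a competitor, use the system $U\otimes D$ and the unit vector $(\psi\otimes e_0+tv\otimes e_1)/\sqrt{1+t^2}$. Taking real parts and applying Lemma 2.1(d), we find

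$$\begin{aligned}(1+t^2)\varrho_a&\ge e^{-\frac34|\zeta_a|^2}\Big(1+2t^2\Re(\tilde\alpha_a\bar\alpha_a)+t^2(1-|\zeta_a|^2)\langle v,X_av\rangle\Big)\\&=1+t^2\Big(2\Re(\tilde\alpha_a\bar\alpha_a)-\tfrac34|\tilde\alpha_a|^2+\langle v,X_av\rangle\Big)+O_K(t^4|\tilde\alpha_a|^2).\end{aligned}$$

We have $\mathbb E_\nu\Re(\tilde\alpha_a\bar\alpha_a)\ge0.99I$ and $\mathbb E_\nu|\tilde\alpha_a|^2\le1.01^2I$. Since $1.98-\frac34(1.01)^2-\frac98>0.08$,

$$(1+t^2)\mathbb E_\nu\varrho_a\ge1+t^2+0.08\,t^2I-O_K(t^4I).$$

Choose $t=K^{-C}$ with $C$ large. Jensen's inequality and (2.15) give

$$P_{r+1}\ge P_r\Big(1+\frac{K^{-C}}{n+r}\Big).$$

Since $P_r/P_0\le K^q$, every order that is reached satisfies $\ln((n+r)/n)\lesssim q\ln K$. The process therefore stops with $r\le C_\epsilon n$. By Lemma 1.2, each step costs $C_\epsilon n^3$ nodes. Finally, $|k_{r+1}|\le400K/\sqrt I\le C_\epsilon n$. □

We next convert the approximate relation (2.14) into an exact identity.

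**Lemma 2.4.** *For $S$ as in Lemma 2.3, there are $\Lambda,\chi,F,w$ of the kind described in Lemma 1.1, satisfying (1.1) and the size bounds, such that $w(\Lambda(a))\ge K^{-3}$ on a fraction at least $K^{-q}/2$ of $S$.*

*Proof.* Take the extension and the measure $\nu$ from Lemma 2.3. Put $m+1=\lceil K^5(n+r)\rceil$, and draw $b_0,\dots,b_m$ independently from $\nu$. Write

$$\Omega(k(b_i),k(b_l))=Z_{il}+\Delta_{il},$$

where $Z_{il}$ is the nearest integer, with ties rounded toward zero. Both matrices are skew-symmetric. By (2.14),

$$\mathbb E\sum_l\Delta_{li}^2\le2K^{-7}<10^{-6}\quad\text{for every }i.\tag{2.16}$$

*Few columns generate all columns of $Z$.* For a matrix $A$ with singular values $\sigma_i$, let $\Psi(A)=\sum_i\log_2(1+\sigma_i)$. Rotfel'd's theorem states that $\sum_i\Phi(\sigma_i(A))$ is subadditive in $A$ whenever $\Phi:[0,\infty)\to[0,\infty)$ is concave and $\Phi(0)=0$ [4, Theorem IV.2.14]. Thus $\Psi$ is subadditive. By concavity, a matrix of rank at most $\rho$ and trace norm at most $\tau$ has $\Psi\le\rho\log_2(1+\tau/\rho)$.

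The matrix $Z+\Delta$ is the sum of a $\Theta$-part and an oscillator part. Their ranks are at most $d$ and $2r$. Their trace norms are at most $(m+1)d^2N^2$ and, by (2.13), $(m+1)K$. Hence

$$\Psi(Z+\Delta)\le2n+3(n+r)\log_2\Big(1+\frac{K(m+1)}{n+r}\Big)\le\frac{m+1}{200}.$$

Also $\Psi(\Delta)\le2\sqrt{m+1}\,\|\Delta\|_F$. With (2.16), this gives $\mathbb E\Psi(Z)\le(m+1)/100$.

Let $\sigma_1,\dots,\sigma_\rho$ be the nonzero singular values of $Z$. Any $\rho$ independent columns generate a lattice of covolume at most $\prod_i\sigma_i$ in their span. Adding a column outside the current lattice divides the covolume by at least two. A lattice of integer vectors has covolume at least one. Therefore all columns are integer combinations of a subset of $\ell$ columns, where

$$\ell\le\sum_{i\le\rho}\log_2(2\sigma_i)\le2\Psi(Z).$$

*A new sample usually lies in the structure generated by the others.* Let $\hat b_i=(k(b_i),Z_{\cdot i})$. Call $i$ *regular* if both of the following hold:

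- The column $Z_{\cdot i}$ is an integer combination of the other columns.
- The vector $\hat b_i$ is a real combination of the other $\hat b_l$, with a coefficient vector of Euclidean norm at most one.

At most $\ell$ indices fail the first condition. Let $\Pi$ be the orthogonal projection onto the space of linear relations among the $\hat b_i$. Since $\sum_i(1-\Pi_{ii})\le d+2r+\ell$, all but $2(d+2r+\ell)$ indices have $\Pi_{ii}\ge1/2$. For such an index,

$$\hat b_i=-\sum_{l\ne i}\frac{\Pi_{li}}{\Pi_{ii}}\hat b_l,\qquad\sum_{l\ne i}\frac{\Pi_{li}^2}{\Pi_{ii}^2}=\frac{1-\Pi_{ii}}{\Pi_{ii}}\le1.$$

The expected number of irregular indices is thus at most $6\,\mathbb E\Psi(Z)+2(d+2r)\le(m+1)/10$. By exchangeability and (2.16), we can fix $b_1,\dots,b_m$ so that, with $\nu$-probability at least $1/2$ over $b_0$, the index $0$ is regular and $\sum_l\Delta_{l0}^2\le1$. Call these values of $b_0$ *good*.

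*The exact identity.* Now let $Z,\Delta$ denote the submatrices indexed by $1,\dots,m$. Let $B$ have columns $k(b_1),\dots,k(b_m)$. For $a\in Q$, let $z(a)_l$ be the rounded value of $\Omega(k(b_l),k(a))$, and put $\Lambda(a)=(k(a),z(a))$. Consider the group

$$\Gamma=\{(k,z)\in\mathbb Z^{d+2r}\times Z\mathbb Z^m:\ (k,z)=(Bc,Zc)\text{ for some }c\in\mathbb R^m\}.$$

Let $c=c(k,z)$ be the solution of least norm, which depends linearly on $(k,z)$. Since $Z\mathbb Z^m$ is a free abelian group, there is a homomorphism $j:Z\mathbb Z^m\to\mathbb Z^m$ with $Zj(z)=z$. As $Zc=Zj$ and $Z$ is skew-symmetric, any two elements of $\Gamma$ satisfy

$$\Omega(k,k')=c^T(Z+\Delta)c'=j^TZj'+c^T\Delta c'.\tag{2.17}$$

With $a$ denoting the first $d$ coordinates of $k$, define on $\Gamma$

$$w(k,z)=\exp\Big(-\tfrac12|u(k)|^2-\tfrac\pi2c^T|\Delta|c\Big),\qquad F(k,z)=f(a)\,\chi_Z(j(z))\,w(k,z).$$

By Lemma 2.1, the factor $f(a)e^{-|u(k)|^2/2}$ belongs to the class with form $\Omega$. The other two factors of $F$ belong to the classes with forms $-j^TZj'$ and $-c^T\Delta c'$. These forms cancel by (2.17), so $F\in\mathcal A_0(\Gamma)$. Also $w\in\mathcal A_0(\Gamma)$, because Gaussians are positive definite. Extend both functions by zero, using Lemma 2.1(b).

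Identity (1.1) now holds for any sign $\chi(a)$ that equals $\chi_Z(j(z(a)))$ when $\Lambda(a)\in\Gamma$. If $a$ is good, then $\Lambda(a)\in\Gamma$ and $|c|\le1$. Moreover,

$$\Delta c=\big(\Omega(k(b_l),k(a))-z(a)_l\big)_{l\le m}$$

has norm at most one. Hence $c^T|\Delta|c\le1$, and (2.13) gives $w(\Lambda(a))\ge K^{-2}e^{-\pi/2}\ge K^{-3}$. The good points have $\mu$-measure at least $K^{-q}/2$.

*Size.* We have $\|\Lambda(a)\|_1\le2^{C_\epsilon n}$, and computing $z(a)$ from $k(a)$ takes $C_\epsilon n^2$ nodes. Write $j(z)=Hz$ with a real matrix $H$, and reduce the entries of $H$ modulo $2$ to obtain $H'$ with entries in $[0,2)$. For $z\in Z\mathbb Z^m$, the vector $H'z$ is integral and congruent to $j(z)$ modulo $2$. We may therefore take $\chi(a)=\chi_Z(\lfloor H'z(a)\rfloor)$. The $m$ parities and the quadratic form modulo $2$ cost another $C_\epsilon n^2$ nodes. □

*Proof of Lemma 1.1.* Start with $S=\{a\in Q:|f(a)|\ge\epsilon\}$. Apply Lemma 2.4, remove the points at which $w(\Lambda(a))\ge K^{-3}$, and repeat. Each round removes a fraction at least $K^{-q}/2$. Since $|Q|\le e^n$, no points remain after $\lceil2K^qn\rceil+1\le C_\epsilon n$ rounds. □

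## 3. Proofs of Theorem 1.3, Corollary 1.4 and Proposition 1.5

*Proof of Theorem 1.3.* Put $N=\lceil dMT/\epsilon\rceil$ and $f_0(a)=f(Ta/N)$. Apply Lemma 1.1 to $f_0$. By Lemma 1.2, compute approximations $\tilde F_s,\tilde w_s$ of $F_s\circ\Lambda_s,\ w_s\circ\Lambda_s$ within $K^{-4}/10$ on $Q$, with $\tilde w_s$ real.

Select the first $s$ with $\tilde w_s\ge K^{-3}/2$. By (1.1), $\chi_s\tilde F_s/\tilde w_s$ is within $\epsilon/10$ of $f_0(a)$, and we output this quotient within $\epsilon/2$. If there is no such $s$, then $|f_0(a)|<\epsilon$ by (1.2), and we output zero. Truncate the real and imaginary parts of the output to $[-1,1]$. The resulting network $\Phi$ has $C_\epsilon n^5$ nodes and error at most $\epsilon$ on $Q$.

To pass to the whole cube, we use shifted grids, in the spirit of [12]. Let $J=\lceil d/\epsilon\rceil$. Digit extraction with ramps of width $1/J$ gives a network $\Lambda_0$ with $O(\log N)$ nodes. It equals $\lfloor y\rfloor$ whenever $y\in[-N,N+1)$ has fractional part at most $1-1/J$. Applying it coordinatewise, set

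$$\tilde X(x)=\frac1J\sum_{j=0}^{J-1}\Phi\Big(\Lambda_0\Big(\frac{Nx}T+\frac jJ(1,\dots,1)\Big)\Big).$$

For any $x\in[-T,T]^d$, each coordinate spoils at most one shift. An unspoiled shift has error at most $\epsilon+dMT/N\le2\epsilon$, and every shift has error less than $3$. Hence $|\tilde X(x)-f(x)|\le2\epsilon+3d/J\le5\epsilon$.

The size is at most $C_\epsilon n^6\le C_\epsilon(d\log_2(2dMT))^6$. Replacing $\epsilon$ by $\epsilon/6$ finishes the proof. □

*Proof of Corollary 1.4.* For $z=(x,\omega)$, the operators $W(sz)$, $s\in\mathbb R$, form a unitary group. The derivative of $W(sz)h$ at zero is $2\pi i(\omega\cdot t)h-x\cdot\nabla h$. By (1.3), $\|W(z)h-h\|\le2\pi M\|z\|_1$. Since

$$W(z')=e^{-\pi i\Theta(z,z'-z)}W(z)W(z'-z),$$

the function $\mathrm{Amb}_{g,h}$ has Lipschitz constant at most $4\pi M$ on $[-2M,2M]^{2d}$. Theorem 1.3 applies. For the Wigner distribution, use $\mathrm{Wig}_{g,h}(z)=\mathrm{Amb}_{g,\check h}(2z)$, where $\check h(t)=h(-t)$. □

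*Proof of Proposition 1.5.* Fix a smooth function $\beta$ of unit $L^2$ norm supported in $[-1/2,1/2]$. Let $J=20d$, $h_1(t)=\sum_{k=1}^J\beta(J(t-k))$ and $h=h_1^{\otimes d}$. Then $\|h\|_2=1$, and (1.3) holds with $M=O(d)$. For $x,\omega\in\{0,1\}$,

$$\mathrm{Amb}_{h_1,h_1}(x,\omega)=(-1)^{x\omega}\Big(1-\frac xJ\Big)\int|\beta(t)|^2e^{2\pi i\omega t/J}dt,$$

which is within $5/J$ of $(-1)^{x\omega}$. Thus the matrix $(f(x,\omega))_{x,\omega\in\{0,1\}^d}$ is entrywise within $1/2$ of the Hadamard matrix $((-1)^{x\cdot\omega})$, all of whose singular values equal $2^{d/2}$.

If the first matrix has rank at most $l$, the Eckart–Young theorem gives $(2^d-l)2^d\le4^d/4$. This proves the first claim. For the second, $|\sum_{x,\omega}(-1)^{x\cdot\omega}f(x,\omega)|\ge4^d/2$, whereas the same sum for one exponential has modulus at most $2^{3d/2}$. □

## 4. Conclusions

At fixed accuracy, the complexity of deep ReLU networks remains polynomial in the dimension and the logarithm of the bandwidth when the Fourier norm is replaced by any twisted Fourier norm. This covers ambiguity functions and normalized Wigner distributions under (1.3), although frequency decompositions of these functions can be exponentially long.

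The result is an existence theorem with unrestricted weights. Its dependence on $1/\epsilon$ is exponential, so for $\Theta=0$ the estimate of [5] remains better. We have not optimized the exponent $6$, and we do not know whether polynomial dependence on $1/\epsilon$ is possible for general $\Theta$.

## References

1. A. Abdeljawad, M. Carioni, E. Cordero, Approximation rates for metaplectic neural networks, arXiv:2608.08872, 2026.
2. A. Abdeljawad, E. Cordero, Time-frequency analysis for neural networks, arXiv:2512.15992, 2025.
3. A. R. Barron, Universal approximation bounds for superpositions of a sigmoidal function, *IEEE Trans. Inform. Theory*, **39** (1993), 930–945.
4. R. Bhatia, *Matrix analysis*, Springer, 1997.
5. L. Chen, W. Liu, On the uniform approximation estimation of deep ReLU networks via frequency decomposition, *AIMS Math.*, **7** (2022), 19018–19025.
6. L. Chen, C. Wu, A note on the expressive power of deep rectified linear unit networks in high-dimensional spaces, *Math. Methods Appl. Sci.*, **42** (2019), 3400–3404.
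7. D. Elbrächter, D. Perekrestenko, P. Grohs, H. Bölcskei, Deep neural network approximation theory, *IEEE Trans. Inform. Theory*, **67** (2021), 2581–2623.
8. G. B. Folland, *Harmonic analysis in phase space*, Princeton University Press, 1989.
9. D. Gottesman, A. Kitaev, J. Preskill, Encoding a qubit in an oscillator, *Phys. Rev. A*, **64** (2001), 012310.
10. R. King, D. Gosset, R. Kothari, R. Babbush, Triply efficient shadow tomography, arXiv:2404.19211, 2024.
11. R. King, K. Wan, J. R. McClean, Exponential learning advantages with conjugate states and quantum memory, *PRX Quantum*, **5** (2024), 040301.
12. J. Lu, Z. Shen, H. Yang, S. Zhang, Deep network approximation for smooth functions, *SIAM J. Math. Anal.*, **53** (2021), 5465–5506.
13. S. Ma, Y. Yang, Minimax rates for learning spectral Barron functions by deep ReLU neural networks, arXiv:2609.39020, 2026.
14. H. Montanelli, H. Yang, Q. Du, Deep ReLU networks overcome the curse of dimensionality for bandlimited functions, arXiv:1903.00735, 2019.
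15. J. Stempin, S. Llorens, F. Huber, Counterexamples to the fractional coloring conjecture for triply efficient shadow tomography, arXiv:2608.20113, 2026.
16. S. M. Sussman, Least-square synthesis of radar ambiguity functions, *IRE Trans. Inform. Theory*, **8** (1962), 246–254.
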